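\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,bm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\def\d{\mathrm{d}}
\def\p{\partial}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\sD{\mathbb{D}}
\def\sE{\mathbb{E}}
\def\sP{\mathbb{P}}
\def\sR{\mathbb{R}}
\def\sT{\mathbb{T}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cW{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
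\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{H\"older path regularity of McKean-Vlasov FBSDEs\\ with $Z$-dependent volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
This paper shows that the martingale integrand $Z$ of a fully coupled McKean-Vlasov forward-backward stochastic differential equation (MV-FBSDE) has locally H\"older continuous paths of every order below $1/2$ before the terminal time. The volatility may be degenerate, and may depend on $Z$ and on its law. We assume that the coefficients are Lipschitz continuous, that the volatility is $1/2$-H\"older continuous in time, and that the solution has a Lipschitz decoupling field satisfying a cone condition. This condition holds for monotone equations, and under the usual smallness condition on the coupling through $Z$. We also show that $Z$ is a locally H\"older continuous function of the forward state. The same regularity follows for optimal controls of linear-convex mean field control problems with controlled, possibly degenerate, volatility.

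\section{Introduction}

This paper is concerned with the pointwise regularity of solutions to fully coupled MV-FBSDEs. Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\cF,\sP)$. Let $(\cF_t)_{t\in[0,T]}$ be the augmented filtration generated by $W$ and an independent $\sigma$-algebra $\cF_0$. We study square-integrable adapted solutions $\Theta=(X,Y,Z)$, with values in $E\coloneqq\sR^n\times\sR^m\times\sR^{m\times d}$, of
\begin{equation}\label{eq:fbsde}
\begin{aligned}
\d X_t&=b(t,\Theta_t,\sP_{\Theta_t})\,\d t+\sigma(t,\Theta_t,\sP_{\Theta_t})\,\d W_t, &\quad X_0&=\xi_0,\\
\d Y_t&=-f(t,\Theta_t,\sP_{\Theta_t})\,\d t+Z_t\,\d W_t, & Y_T&=g(X_T,\sP_{X_T}).
\end{aligned}
\end{equation}
Here $\xi_0\in L^2(\cF_0;\sR^n)$, $\sP_U$ is the law of $U$, and the coefficients are Lipschitz continuous.

The volatility $\sigma$ depends on $Z$ when \eqref{eq:fbsde} is the Pontryagin system of a control problem or a game in which the noise intensity is controlled (see \cite{pengwu,carmona}). The optimal control is then a function of $(X_t,Y_t,Z_t)$. To know how fast it can vary, one needs a modulus of continuity for $Z$, a process which a priori is only square integrable. Our aim is the estimate
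\begin{equation}\label{eq:goal}
\sE\Big[\sup_{t\le r\le s}|Z_r-Z_t|^p\Big]^{1/p}\le C\Big(\frac{s-t}{T-t}\Big)^{\gamma},\qquad 0\le t\le s<T,
\end{equation}
for all $\gamma<1/2$ and all $p\ge2$ with $\xi_0\in L^p$, without ellipticity or differentiability of the coefficients.

Most path regularity results for Lipschitz data are averaged in time. They go back to Zhang \cite{zhang04}, and bound $\sum_i\sE\int_{t_i}^{t_{i+1}}|Z_r-Z_{t_i}|^2\,\d r$ by a multiple of the mesh of a partition; see \cite{bender} for coupled equations. Our starting point is the work of Reisinger, Stockinger and Zhang \cite{rsz}. They prove $L^p$-versions of this bound for solutions of \eqref{eq:fbsde} with a Lipschitz decoupling field, when $b$ and $\sigma$ do not depend on $Z_t$ and $\sigma$ does not depend on its law. They also point to the missing time regularity of $t\mapsto\sP_{Z_t}$ as an obstacle. For $Z$-dependent volatility without mean field interaction, Fromm and Imkeller \cite{fromm} develop the theory of decoupling fields, Zhou \cite{zhou} studies Malliavin differentiability and time regularity by a coupling method when $\sigma$ is affine in $z$, and X.~Zhang \cite{xzhang} obtains sharp mean-square rates for time discretizations under a contraction condition.

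An averaged bound does not give \eqref{eq:goal}, since it is satisfied by a step function. For decoupled equations, continuity of $Z$ is studied in \cite{mazhang} under ellipticity and in \cite{zhang05} in a degenerate setting, and H\"older continuity is proved in \cite{hns} for twice Malliavin differentiable data. H\"older continuity of optimal mean field controls is proved in \cite{rstz} for uncontrolled volatility, in which case the control does not involve $Z$. We are not aware of an earlier estimate of the form \eqref{eq:goal} for Lipschitz data and a degenerate $Z$-dependent volatility, even without mean field interaction.

We prove \eqref{eq:goal} for every solution whose decoupling field is compatible with $\sigma$ in the sense of a cone condition, provided that $\sigma$ is $1/2$-H\"older continuous in time (Theorem \ref{thm:main}). The condition holds under the usual smallness condition on the coupling (Corollary \ref{cor:small}) and for monotone equations on any time horizon (Corollary \ref{cor:mono}). We further show that $Z_t$ is a locally $\gamma$-H\"older function of $X_t$. Without mean field interaction, the formal identity $Z=\nabla v\,\sigma$ for the decoupling field $v$ holds at every point, with classical directional derivatives (Corollary \ref{cor:pde}). Corollary \ref{cor:control} applies the results to linear-convex control problems. Neither the time exponent nor the space exponent can exceed $1/2$. We leave open whether \eqref{eq:goal} holds for $\gamma=1/2$, so our result does not contain the averaged bounds of order $1/2$ quoted above.

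The difficulty is that the regularity of $Z$ depends on that of the volatility, and the volatility is itself a function of $Z$. Freezing $\sigma$ on a short interval thus creates an error as large as the oscillation to be estimated. In analytic terms, one asks for H\"older continuity of derivatives of a Lipschitz solution to a degenerate quasilinear parabolic system, whose leading coefficients depend on those derivatives. In control problems these are second derivatives of the value function, for which the Evans-Krylov theorem \cite{evans,krylov} requires uniform ellipticity.

Our proof has three steps. First, as in \cite{rsz}, we linearize \eqref{eq:fbsde} with the laws frozen. This gives a bounded matrix process $P$ with $Z_t=P_t\sigma_t$, and we bound its quadratic variation. Second, we show that if $P$ is nearly constant on some time scale, then the conditional variance of $Z$ decays at the next scale as it would for the heat equation. This step uses Gaussian inequalities on the Wiener space, which do not see the degeneracy of $\sigma$. Third, $P$ is nearly constant on all but a bounded number of scales, so the decay can be iterated. The scheme is modeled on excess decay arguments for elliptic systems \cite{giaquinta}, and the counting of scales on \cite{cheeger}.

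Section \ref{sec:main} states the results, Section \ref{sec:proof} proves the main theorem, and Appendix \ref{sec:app} proves the corollaries.

\medskip
\textbf{Notation.}
Vectors and matrices carry the Euclidean inner product and norm, and $a^j$ is the $j$-th column of a matrix $a$. The space $\cP_2(E)$ of probability measures with $\|\mu\|_2^2\coloneqq\int|\theta|^2\mu(\d\theta)<\infty$ carries the $2$-Wasserstein metric $\cW_2$, and $\bm\delta_0$ is the Dirac measure at $0$. We write $\cS^2$ for the continuous adapted processes with $\|U\|^2_{\cS^2}\coloneqq\sE\sup_t|U_t|^2<\infty$, and $\cH^2$ for the progressively measurable processes with $\sE\int|U_t|^2\,\d t<\infty$. Solutions are always taken in $\cS^2\times\cS^2\times\cH^2$. We set $\sE_t=\sE[\,\cdot\,|\cF_t]$ and $\Var_t(U)=\sE_t|U-\sE_tU|^2$. Finally, $D=(D^1,\ldots,D^d)$ is the Malliavin derivative with respect to $W$, with domain $\sD^{1,2}$; it treats $\cF_0$-measurable variables as parameters.

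\section{H\"older regularity of fully coupled MV-FBSDEs}\label{sec:main}

We impose the following conditions on the coefficients.

\begin{Assumption}\label{H1}
The functions $(b,\sigma,f):[0,T]\times E\times\cP_2(E)\to\sR^n\times\sR^{n\times d}\times\sR^m$ and $g:\sR^n\times\cP_2(\sR^n)\to\sR^m$ are measurable, and there is $L>0$ such that:
\begin{enumerate}[(1)]
\item For all $t$, the functions $b(t,\cdot),\sigma(t,\cdot),f(t,\cdot)$ and $g$ are $L$-Lipschitz continuous for the sum of the Euclidean and Wasserstein metrics.
\item $\|b(\cdot,0,\bm\delta_0)\|_{L^2(0,T)}+\|f(\cdot,0,\bm\delta_0)\|_{L^2(0,T)}+\sup_t|\sigma(t,0,\bm\delta_0)|\le L$.
\item $|\sigma(t,\theta,\mu)-\sigma(s,\theta,\mu)|\le L(1+|\theta|+\|\mu\|_2)|t-s|^{1/2}$ for all $s,t,\theta,\mu$.
\end{enumerate}
\end{Assumption}

The second assumption concerns a given solution $(X,Y,Z)$. For $G\in\sR^{m\times n}$ and $\ell\ge0$, let
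\[
q(x,y)\coloneqq|y|^2-\la Gx,y\ra-\ell|x|^2,
\]
where $(x,y)$ belongs to $\sR^n\times\sR^m$ or to $\sR^{n\times d}\times\sR^{m\times d}$.

\begin{Assumption}[Cone condition]\label{H2}
There are $G\in\sR^{m\times n}$, $\ell\ge0$ and $\kappa>0$ such that for all $t\in[0,T]$:
\begin{enumerate}[(1)]
\item There is a function $v(t,\cdot):\sR^n\to\sR^m$ with $Y_t=v(t,X_t)$ a.s.\ and
\[
q\big(x-x',v(t,x)-v(t,x')\big)\le0\qquad\text{for all }x,x'\in\sR^n.
\]
\item For all square-integrable $E$-valued random variables $\vartheta=(U,V,\zeta)$ and $\vartheta'=(U,V,\zeta')$,
\[
\sE\, q\big(\sigma(t,\vartheta,\sP_\vartheta)-\sigma(t,\vartheta',\sP_{\vartheta'}),\,\zeta-\zeta'\big)\ge\kappa\,\sE|\zeta-\zeta'|^2 .
\]
\end{enumerate}
\end{Assumption}

\begin{Remark}
Condition (1) makes $v$ Lipschitz continuous in $x$. If $\sigma$ depends neither on $Z$ nor on its law, then (2) holds with $\kappa=1$, and (H.\ref{H2}) just asks for a Lipschitz decoupling field, as in \cite{rsz}. Treating smallness and monotonicity by one quadratic form is in the spirit of Yong's bridges \cite{yong}.

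Below, $C$ is a constant which may change from line to line. It depends only on $n,m,d,L,G,\ell,\kappa$ and an upper bound for $T$. We write $C_{(\cdot)}$ to show any further dependence.
\end{Remark}

Our main result is the following theorem, which is proved in Section \ref{sec:proof}.

\begin{Theorem}\label{thm:main}
Suppose (H.\ref{H1}) holds, and let $\Theta=(X,Y,Z)$ be a solution to \eqref{eq:fbsde} satisfying (H.\ref{H2}). Set $M=1+\|X\|_{\cS^2}+\|Y\|_{\cS^2}$ and $\Lambda_t=M+|X_t|$. Then $Z$ agrees $\d t\otimes\d\sP$-a.e.\ with a continuous adapted process on $[0,T)$, again denoted by $Z$, such that $|Z_t|\le C\Lambda_t$ and the following hold for every $\gamma\in(0,1/2)$.
\begin{enumerate}[(1)]
\item For all $0\le t\le s<T$, almost surely,
\begin{equation}\label{eq:cond}
\big(\sE_t|Z_s-Z_t|^2\big)^{1/2}\le C_{(\gamma)}\Lambda_t\Big(\frac{s-t}{T-t}\Big)^\gamma .
\end{equation}
In particular, $t\mapsto\sP_{\Theta_t}$ is locally $\gamma$-H\"older continuous on $[0,T)$ for $\cW_2$.
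\item The paths of $Z$ are locally $\gamma$-H\"older continuous on $[0,T)$. For all $p\ge2$ and $0\le t\le s<T$,
\begin{equation}\label{eq:Lp}
\sE\Big[\sup_{t\le r\le s}|Z_r-Z_t|^p\Big]^{1/p}\le C_{(p,\gamma)}\big(M+\|\xi_0\|_{L^p}\big)\Big(\frac{s-t}{T-t}\Big)^\gamma .
\end{equation}
\item For each $t<T$ there is a function $w(t,\cdot)$ on the support of $\sP_{X_t}$ with $Z_t=w(t,X_t)$ a.s.\ and
\begin{equation}\label{eq:space}
|w(t,x)-w(t,x')|\le C_{(\gamma)}\big(M+|x|+|x'|\big)\Big(\frac{|x-x'|}{\sqrt{T-t}}\Big)^\gamma .
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{Remark}\label{rmk:sharp}
Three examples show how far the theorem can be improved. Let $n=m=d=1$ and $b=f=0$, let $\xi_0$ be standard normal, and let $\Phi$ be its distribution function.
\begin{enumerate}[(a)]
\item For $\sigma=1$ and $g(x)=|x|$ we have $Z_t=2\Phi(X_t/\sqrt{T-t})-1$. The paths of $Z$ are not locally $1/2$-H\"older continuous, \eqref{eq:cond} and \eqref{eq:Lp} fail for $\gamma>1/2$, and by scaling the factor $(T-t)^{-\gamma}$ in \eqref{eq:cond} is needed.
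\item For $\sigma(t)=\sqrt{(t_0-t)^+}$ with $t_0=T/2$ and $g(x)=|x|$, we have $w(t,x)=\sqrt{t_0-t}\,\big(2\Phi(\sqrt2x/(t_0-t))-1\big)$ for $t<t_0$. Taking $x=t_0-t$ and $x'=0$ shows that \eqref{eq:space} fails for $\gamma>1/2$. In particular, composing a spatial estimate of this form with the paths of $X$ cannot give a time exponent above $1/4$.
\item Let $g(x)=x$, and let the volatility be $Z_t$ or $\sE[Z_t]$. Every deterministic $Z\in L^2(0,T)$ gives a solution with $Y=X$, and (H.\ref{H2}) holds with $G=0$, $\ell=1$ and $\kappa=0$. So $\kappa>0$ is needed even for continuity.
\end{enumerate}
\end{Remark}

We now give two sufficient conditions for (H.\ref{H2}). They apply to every solution, so we do not discuss existence, for which see \cite{pengwu,byz,carmona,fromm}. By Remark \ref{rmk:sharp}(c), the strict inequalities in the first one cannot be relaxed.

\begin{Corollary}\label{cor:small}
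Suppose (H.\ref{H1}) holds, and $\|\sigma(t,\vartheta,\sP_\vartheta)-\sigma(t,\vartheta',\sP_{\vartheta'})\|_{L^2}\le L^\sigma_z\|\zeta-\zeta'\|_{L^2}$ for all $t,\vartheta,\vartheta'$ as in (H.\ref{H2})(2). A solution to \eqref{eq:fbsde} satisfies (H.\ref{H2}), and hence the conclusions of Theorem \ref{thm:main}, in each of the following cases:
\begin{enumerate}[(1)]
\item $Y_t=v(t,X_t)$ for all $t$, where $v(t,\cdot)$ is $L_v$-Lipschitz and $L_vL^\sigma_z<1$.
\item $g$ is $L^g$-Lipschitz in $x$, $L^gL^\sigma_z<1$, and $T$ is below a positive constant depending only on $L,L^g,L^\sigma_z$ and the dimensions.
\end{enumerate}
\end{Corollary}

The second condition contains the $G$-monotonicity of \cite{pengwu,byz} and the generalized monotonicity of \cite{rsz}. For square-integrable $E$-valued random variables $\vartheta=(U,V,\zeta)$ and $\vartheta'=(U',V',\zeta')$, write $\delta U=U-U'$, $\delta b=b(t,\vartheta,\sP_\vartheta)-b(t,\vartheta',\sP_{\vartheta'})$, $\delta g=g(U,\sP_U)-g(U',\sP_{U'})$, and so on. Given $G_0\in\sR^{m\times n}$, set
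\[
\cM\coloneqq\la\delta f,G_0\delta U\ra-\la G_0\delta b,\delta V\ra-\la G_0\delta\sigma,\delta\zeta\ra,\qquad \cN\coloneqq\la\delta g,G_0\delta U\ra .
\]

\begin{Corollary}\label{cor:mono}
Suppose (H.\ref{H1}) holds, and that for some $G_0$ we have $\sE\cM\ge0$ and $\sE\cN\ge0$ for all $t,\vartheta,\vartheta'$. Assume that, for some $K>0$, one of the following holds for all $t,\vartheta,\vartheta'$:
\begin{enumerate}[(i)]
\item $\sE[|\delta b|^2+|\delta\sigma|^2]\le K\,\sE[|\delta U|^2+\cM]$;
\item $\sE|\delta f|^2\le K\,\sE[|\delta V|^2+|\delta\zeta|^2+\cM]$ and $\sE|\delta g|^2\le K\,\sE\cN$.
\end{enumerate}
Then every solution to \eqref{eq:fbsde} satisfies (H.\ref{H2}), and hence the conclusions of Theorem \ref{thm:main}.

If $\sigma$ depends on the measure only through its $(x,y)$-marginal, it suffices to assume these inequalities for deterministic $\vartheta,\vartheta'$, with an arbitrary common measure in place of their two laws.
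\end{Corollary}

The last statement needs no monotonicity in the measure, and so also covers equations with several solutions. Without mean field interaction, we obtain regularity on the whole state space.

\begin{Corollary}\label{cor:pde}
Suppose (H.\ref{H1}) holds and the coefficients do not depend on the measure. Assume that for each $(t,x)\in[0,T)\times\sR^n$ there is a solution $\Theta^{t,x}$ on $[t,T]$ with $X^{t,x}_t=x$, adapted to the increments of $W$ after $t$, and that these solutions satisfy (H.\ref{H2}) with the same $v,G,\ell,\kappa$. The last requirement is automatic under the conditions of Corollary \ref{cor:small}(2) or Corollary \ref{cor:mono}.

Then $w(t,x)\coloneqq Z^{t,x}_t$ is locally $\gamma$-H\"older in $x$ and locally $\gamma/2$-H\"older in $t$ on $[0,T)\times\sR^n$, for every $\gamma<1/2$, and $Z^{t,x}_s=w(s,X^{t,x}_s)$. Moreover, for every $(t,x)\in[0,T)\times\sR^n$ and $e\in\sR^d$,
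\[
\lim_{\eps\to0}\frac{v(t,x+\eps\bar\sigma e)-v(t,x)}{\eps}=w(t,x)e,\qquad\text{where }\bar\sigma=\sigma\big(t,x,v(t,x),w(t,x)\big).
\]
\end{Corollary}

We finally consider mean field control with controlled volatility. Let $\mathbf A\subset\sR^k$ be nonempty, closed and convex. Over all $\mathbf A$-valued $\alpha\in\cH^2$, minimize
\begin{equation}\label{eq:control}
\begin{gathered}
\sE\Big[\int_0^Tc(t,X_t,\alpha_t,\sP_{X_t})\,\d t+c_T(X_T,\sP_{X_T})\Big],\qquad\text{where }X_0=\xi_0\text{ and}\\
\d X_t=(b_0+b_1X_t+b_2\alpha_t+b_3\sE X_t)\,\d t+(\sigma_0+\sigma_1X_t+\sigma_2\alpha_t+\sigma_3\sE X_t)\,\d W_t .
\end{gathered}
\end{equation}

\begin{Corollary}\label{cor:control}
Assume that:
\begin{enumerate}[(1)]
\item The coefficients $b_i,\sigma_i$ are deterministic $1/2$-H\"older continuous functions of time.
\item The costs $c,c_T$ are measurable, and differentiable in $(x,a,\mu)$, in the sense of Lions for $\mu$. Uniformly in $t$, their first derivatives are Lipschitz continuous in all other variables, and the costs and their first derivatives are bounded at the origin. The derivative $\p_ac$ has the time regularity in (H.\ref{H1})(3), with $\theta=(x,a)$.
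\item For some $\lambda>0$ and all $t$, the maps $(U,\alpha)\mapsto\sE[c(t,U,\alpha,\sP_U)-\lambda|\alpha|^2]$ and $U\mapsto\sE[c_T(U,\sP_U)]$ are convex on $L^2$.
\end{enumerate}
Then \eqref{eq:control} has a unique optimal control $\hat\alpha$. For every $\gamma<1/2$, it has a version with locally $\gamma$-H\"older paths on $[0,T)$, which satisfies \eqref{eq:Lp} in place of $Z$. Moreover, $\hat\alpha_t=\phi(t,X_t)$ for a function $\phi$ which satisfies \eqref{eq:space} in place of $w$. Without mean field interaction, there is one feedback map which is optimal for all initial data $(t,x)$ and is locally H\"older continuous on $[0,T)\times\sR^n$.
\end{Corollary}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We write $\mu_t=\sP_{\Theta_t}$ and $\sigma_t=\sigma(t,\Theta_t,\mu_t)$. By the \emph{frozen equation} we mean \eqref{eq:fbsde} with the measure arguments fixed to be $(\mu_t)$ and $\sP_{X_T}$.

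The increment of $\sigma$ in (H.\ref{H2})(2) has $L^2$-norm at most $2L\|\zeta-\zeta'\|_{L^2}$. After increasing $\ell$ slightly and decreasing $\kappa$, we may therefore assume that
\begin{equation}\label{eq:strict}
q\big(x-x',v(t,x)-v(t,x')\big)\le-\kappa|x-x'|^2 .
\end{equation}

\subsection{Consequences of the cone condition}

The two lemmas of this subsection use only (H.\ref{H1}) and (H.\ref{H2})(2). Let
\[
\cK\coloneqq\{P\in\sR^{m\times n}: q(x,Px)\le0\text{ for all }x\in\sR^n\}.
\]
The form $q$ is concave in $x$ and strongly convex in $y$. The set $\cK$ is compact and convex, and contains $0$. Subtracting $q(x,Px)\le 0$ from $q(x,y)$ gives, for vectors and for matrices,
\begin{equation}\label{eq:qP}
q(x,y)\le C|y-Px|\,(|x|+|y|),\qquad P\in\cK .
\end{equation}

\begin{Lemma}\label{lem:inv}
\begin{enumerate}[(1)]
\item For any $t,x,y,z,z',\mu$, let $a=\sigma(t,x,y,z,\mu)-\sigma(t,x,y,z',\mu)$. Then $q(a,z-z')\ge\kappa|z-z'|^2$, and $|z-z'|\le C|z-z'-Pa|$ for all $P\in\cK$.
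\item For $\vartheta,\vartheta'$ as in (H.\ref{H2})(2), let $a=\sigma(t,\vartheta,\sP_\vartheta)-\sigma(t,\vartheta',\sP_{\vartheta'})$. Then $\|\zeta-\zeta'\|_{L^2}\le C\|\zeta-\zeta'-Pa\|_{L^2}$ for every $\cK$-valued random variable $P$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\theta=(x,y,z)$ and $\theta'=(x,y,z')$. Let $(\vartheta,\vartheta')$ equal $(\theta,\theta')$ with probability $\eps$ and $(\theta',\theta)$ with probability $\eps$. On the remaining event let $\vartheta=\vartheta'$, with conditional law $\mu$. Then $\vartheta$ and $\vartheta'$ have the same law, which tends to $\mu$ as $\eps\to0$. Dividing (H.\ref{H2})(2) by $2\eps$ and letting $\eps\to0$ gives the first inequality. By \eqref{eq:qP}, it follows that $\kappa|z-z'|^2\le C|z-z'-Pa|\,|z-z'|$. Item (2) follows in the same way from (H.\ref{H2})(2), \eqref{eq:qP} and the Cauchy-Schwarz inequality.
\end{proof}

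Let $0\le\rho\in\cH^2$. We call an $E$-valued process $(U,V,\zeta)\in\cS^2\times\cS^2\times\cH^2$ on $[r,s]$ a \emph{variation with defect $\rho$} if
\[
\d U=\beta\,\d u+(a'+a'')\,\d W,\qquad \d V=\varphi\,\d u+\zeta\,\d W,
\]
where
\[
|\beta|,|\varphi|\le L\big(|(U,V,\zeta)|+\rho\big),\quad |a'|\le L|\zeta|,\quad q(a',\zeta)\ge\kappa|\zeta|^2,\quad |a''|\le L\big(|(U,V)|+\rho\big).
\]
By Lemma \ref{lem:inv}, the difference of two solutions of the frozen equation is a variation with defect $0$.

\begin{Lemma}\label{lem:energy}
Every variation with defect $\rho$ on $[r,s]$ satisfies
\begin{equation}\label{eq:energy}
q(U_r,V_r)+\frac\kappa2\,\sE_r\!\int_r^s|\zeta|^2\,\d u\le\sE_r\,q(U_s,V_s)+C\,\sE_r\!\int_r^s\big(|U|^2+|V|^2+\rho^2\big)\,\d u .
\end{equation}
Moreover, there is $h_*>0$, with the same dependence as $C$, such that the following hold whenever $s-r\le h_*$ and $\Pi$ is a $\cK$-valued random variable.
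\begin{enumerate}[(1)]
\item We have
\begin{equation}\label{eq:stab}
\sE_r\Big[\sup_{[r,s]}\big(|U|^2+|V|^2\big)+\int_r^s|\zeta|^2\,\d u\Big]\le C\Big(|U_r|^2+\sE_r|V_s-\Pi U_s|^2+\sE_r\!\int_r^s\rho^2\,\d u\Big).
\end{equation}
\item If $\rho=0$, $V_s=\Pi U_s$ and $q(U_s,V_s)\le-\kappa|U_s|^2$, then $q(U_r,V_r)\le-\frac\kappa2|U_r|^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The drift of $q(U,V)$ is $\nabla q(U,V)\cdot(\beta,\varphi)+q(a'+a'',\zeta)$. By Young's inequality it is at least $\frac\kappa2|\zeta|^2-C(|U|^2+|V|^2+\rho^2)$. This proves \eqref{eq:energy}.

Let $N$ be the left-hand side of \eqref{eq:stab}. Doob's and Gronwall's inequalities, applied forward in time to $(U,V)$, give
\[
N\le C\Big(|U_r|^2+|V_r|^2+\sE_r\int_r^s(|\zeta|^2+\rho^2)\,\d u\Big).
\]
We bound the terms in $V_r$ and $\zeta$ by \eqref{eq:energy}, using $q(x,y)\ge\frac12|y|^2-C|x|^2$ at time $r$ and \eqref{eq:qP} at time $s$. This yields
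\[
N\le C\Big(|U_r|^2+\sE_r\int_r^s\rho^2\,\d u+\big(\sE_r|V_s-\Pi U_s|^2\big)^{1/2}N^{1/2}+h_*N\Big),
\]
and \eqref{eq:stab} follows for small $h_*$.

In case (2), $N\le C|U_r|^2$, so $|\sE_rU_s-U_r|\le C\sqrt{h_*}\,|U_r|$. By \eqref{eq:energy}, $q(U_r,V_r)\le-\kappa|\sE_rU_s|^2+Ch_*|U_r|^2$. It remains to decrease $h_*$.
\end{proof}

\subsection{The partial first variation}

We now linearize the frozen equation. To prove differentiability we use the coupling method of Geiss and Ylinen \cite{geiss}, through a criterion of Geiss and Zhou (see \cite[Theorem 3.5]{zhou}) whose short proof we include.

\begin{Proposition}\label{prop:mall}
We have $X_t,Y_t\in\sD^{1,2}$ for all $t$, and $Z\in L^2(0,T;\sD^{1,2})$. There are progressively measurable linear maps $\p b_u,\p\sigma_u,\p f_u$ on $E$, of norm at most $L$, with $q(\p\sigma_u(0,0,z),z)\ge\kappa|z|^2$ for all $z$, such that the following holds. For a.e.\ $r$ and each $j$, the process $D^j_r\Theta$ has a version on $[r,T]$ which solves
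\begin{equation}\label{eq:lin}
\d U=\p b_u(U,V,\zeta)\,\d u+\p\sigma_u(U,V,\zeta)\,\d W,\qquad \d V=-\p f_u(U,V,\zeta)\,\d u+\zeta\,\d W,
\end{equation}
with $(U_r,V_r)=(\sigma^j_r,Z^j_r)$. Moreover, for each $\tau\in(0,T]$ there is an $\cF_\tau$-measurable matrix $\Pi_\tau$ with $DY_\tau=\Pi_\tau DX_\tau$ and $q(x,\Pi_\tau x)\le-\kappa|x|^2$ for all $x$.
\end{Proposition}

\begin{proof}
On an extension of the probability space, take an independent Brownian motion $W'$ and set $W^\eps=\sqrt{1-\eps^2}\,W+\eps W'$. For a functional $F$ of $\cF_0$ and $W$, let $F^\eps$ be the same functional of $\cF_0$ and $W^\eps$. Then $\Theta^\eps$ solves the frozen equation driven by $W^\eps$, with $(X_0^\eps,Y_0^\eps)=(X_0,Y_0)$ and $Y_t^\eps=v(t,X^\eps_t)$.

Let $(U,V,\zeta)=\Theta^\eps-\Theta$. The It\^o correction in $q(U,V)$ equals $q(\sigma^\eps_u-\sigma_u,\zeta_u)$ up to an error of at most $C\eps^2|(\sigma_u,Z_u)|\,|(\sigma^\eps_u,Z_u^\eps)|$. Hence the proof of \eqref{eq:energy}, together with \eqref{eq:strict} and $|V|\le C|U|$, gives
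\[
\kappa\,\sE|U_s|^2+\frac\kappa2\,\sE\int_0^s|\zeta|^2\,\d u\le C\int_0^s\sE|U_u|^2\,\d u+C\eps^2\,\sE\int_0^T\big(|\sigma_u|^2+|Z_u|^2\big)\,\d u .
\]
By Gronwall's inequality, $\sup_s\sE[|U_s|^2+|V_s|^2]+\sE\int_0^T|\zeta|^2\,\d u=O(\eps^2)$. If $F=\sum_kF_k$ is a chaos expansion, then $\sE|F^\eps-F|^2=2\sum_k(1-(1-\eps^2)^{k/2})\,\sE|F_k|^2$. Fatou's lemma gives $\sum_kk\,\sE|F_k|^2\le\liminf_{\eps\to0}\eps^{-2}\sE|F^\eps-F|^2$, and the first assertion follows.

Next, mollify $b(u,\cdot,\mu_u)$, $\sigma(u,\cdot,\mu_u)$, $f(u,\cdot,\mu_u)$ and $v(\tau,\cdot)$. Let $\p b,\p\sigma,\p f$ and $\Pi_\tau$ be weak-$*$ limits in $L^\infty$, along a subsequence, of their derivatives evaluated at $\Theta$ and $X_\tau$. The chain rule holds with these limits, as in \cite[Proposition 1.2.4]{nualart}. The inequalities claimed for $\p\sigma$ and $\Pi_\tau$ define closed convex sets, because $q$ is concave in $x$ and convex in $y$. By Lemma \ref{lem:inv}(1) and \eqref{eq:strict}, they hold for the a.e.\ defined derivatives of $\sigma$ and $v$. They are therefore preserved by mollification and by weak limits. Finally, \eqref{eq:lin} follows by differentiating the integrals in \eqref{eq:fbsde}, written forward from time $0$; see \cite[Section 1.3]{nualart}.
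\end{proof}

Every solution of \eqref{eq:lin} on $[r,s]$ is a variation with defect $0$. If $(x,y)$ is $\cF_r$-measurable and square integrable, then $(U-x,V-y,\zeta)$ is a variation with defect $|(x,y)|$.

The next proposition constructs a process $P$ which plays the role of $\nabla v(t,X_t)$. It is the analogue of the solution of a stochastic Riccati equation (cf.\ \cite{tang}), but we do not need to invert the first variation of $X$.

\begin{Proposition}\label{prop:P}
After decreasing $h_*$, the following holds for each $\tau\in(0,T]$ and $I=[(\tau-h_*)^+,\tau]$. There are $\cF_s$-measurable $\cK$-valued random variables $P_s$, $s\in I$, such that:
\begin{enumerate}[(1)]
\item For $r\in I$ and $\xi\in L^2(\cF_r;\sR^n)$, \eqref{eq:lin} has a solution on $[r,\tau]$ with $U_r=\xi$ and $V_s=P_sU_s$ a.s.\ for each $s\in[r,\tau]$.
\item For a.e.\ $r\in I$, we have $D_rY_s=P_sD_rX_s$ a.s.\ for each $s\in[r,\tau]$. In particular, $Z_r=P_r\sigma_r$.
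\item For all $t\le s_0\le\cdots\le s_N$ in $I$, we have $\sum_{i<N}\sE_t|P_{s_{i+1}}-P_{s_i}|^2\le C$ a.s.
\end{enumerate}
\end{Proposition}

\begin{proof}
For $\lambda\in[0,1]$ and $\chi\in L^2(\cF_\tau;\sR^m)$, consider \eqref{eq:lin} on $[r,\tau]$ with $U_r=\xi$ and $V_\tau=\lambda\Pi_\tau U_\tau+\chi$. Let first $\lambda=0$. Given $U\in\cS^2$, solve the backward equation for $(V,\zeta)$, and then the forward equation for a new $U$. This map has Lipschitz constant at most $C\sqrt{h_*}$ on $\cS^2$, so a solution exists if $h_*$ is small. Since $\lambda\Pi_\tau\in\cK$, estimate \eqref{eq:stab} gives uniqueness and $\|U_\tau\|_{L^2}\le C(\|\xi\|_{L^2}+\|\chi\|_{L^2})$, uniformly in $\lambda$. By the contraction principle, solvability for all $\chi$ then passes from $\lambda$ to $\lambda'$ whenever $|\lambda'-\lambda|$ is below a fixed constant. It therefore holds for $\lambda=1$.

Take $\lambda=1$ and $\chi=0$. Let the $i$-th column of $P_r$ be the value $V_r$ obtained when $\xi$ is the $i$-th unit vector. By \eqref{eq:stab}, linearity and uniqueness, every solution with $V_\tau=\Pi_\tau U_\tau$ satisfies $V_s=P_sU_s$ at each time $s$. With Proposition \ref{prop:mall}, this proves (1) and (2).

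Define symmetric matrices $Q_s$ by $\la Q_sx,x\ra=-q(x,P_sx)$. By Lemma \ref{lem:energy}(2), $Q_s\ge\kappa/2$. Hence $P_s\in\cK$, and both $Q_s$ and $R_s\coloneqq Q_s^{-1}$ are bounded by $C$.

To prove (3), fix $r\le s$ in $I$ and a unit vector $e\in\sR^n$. Let $(U,V,\zeta)$ be the solution with $U_r=R_re$, and set $\cE=\sE_r\int_r^s|\zeta|^2\,\d u$. From \eqref{eq:energy}, \eqref{eq:stab} and the equation for $U$,
\[
\sE_r\la Q_sU_s,U_s\ra\le\la R_re,e\ra-\tfrac\kappa2\cE+C(s-r),\qquad |\sE_rU_s-R_re|\le\tfrac\kappa8\cE+C(s-r).
\]
Since $\la R_se,e\ra\ge2\la e,U_s\ra-\la Q_sU_s,U_s\ra$, we obtain
\[
\sE_r\la R_se,e\ra\ge\la R_re,e\ra+\tfrac\kappa4\cE-C(s-r).
\]
On the other hand, $(P_s-P_r)R_re=(V_s-V_r)-P_s(U_s-U_r)$, and so $\sE_r|(P_s-P_r)R_re|^2\le C(\cE+s-r)$. Summing over an orthonormal basis and using the bound on $Q_r$ gives
\[
\sE_r|P_s-P_r|^2\le C\big(\sE_r\tr R_s-\tr R_r+C(s-r)\big).
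\]
After applying $\sE_t$, the right-hand sides telescope. As $R$ is bounded, (3) follows.
\end{proof}

Fix a uniform grid of $[0,T]$ with mesh at most $h_*/2$, and apply Proposition \ref{prop:P} to each positive grid point $\tau$. Let $\sT\subset[0,T)$ be a set of full measure such that, for $r\in\sT$, we have $Z_r\in\sD^{1,2}$, and the assertions of Propositions \ref{prop:mall} and \ref{prop:P}(2) hold for all these $\tau$.

For $r\in\sT$, compare $\Theta_r$ with $(X_r,Y_r,0)$ and use $Z_r=P_r\sigma_r$. Lemma \ref{lem:inv}(2) gives $\|Z_r\|_{L^2}\le CM$, and Lemma \ref{lem:inv}(1) gives $|Z_r|\le C|\sigma(r,X_r,Y_r,0,\mu_r)|$. Also, $|v(r,0)|\le\sE|Y_r|+C\,\sE|X_r|\le CM$. Thus
\begin{equation}\label{eq:growth}
|Y_r|+|Z_r|+|\sigma_r|+\|\mu_r\|_2\le C\Lambda_r,\qquad r\in\sT .
\end{equation}
The Burkholder-Davis-Gundy and Gronwall inequalities now give, for $t\le s$ and $p\ge2$,
\begin{equation}\label{eq:moment}
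\sE_t\sup_{r\ge t}\Lambda_r^p\le C_{(p)}\Lambda_t^p,\qquad \sE_t\sup_{t\le r\le s}\big(|X_r-X_t|^p+|Y_r-Y_t|^p\big)\le C_{(p)}\Lambda_t^p(s-t)^{p/2}.
\end{equation}
We shall also use that $\|\Lambda_t\|_{L^2}\le2M\le2\Lambda_t$.

\subsection{Decay of the conditional variance}

Fix $t\in\sT$. Let $\tau$ be the largest grid point not exceeding $t+h_*$, and let $P$ be the corresponding process. Then $\tau-t\ge\min(h_*/2,T-t)\ge(T-t)/C$. For $0<h\le h_0\coloneqq(\tau-t)/2$, define the $\cF_t$-measurable random variables
\[
e(h)\coloneqq\Big(\frac1h\int_{t+h}^{t+2h}\Var_t(Z_s)\,\d s\Big)^{1/2},\qquad A(h)\coloneqq e(h)+\|e(h)\|_{L^2}+\sqrt h\,\Lambda_t .
\]
The term $\|e(h)\|_{L^2}$ accounts for the law of $Z$. The next lemma shows that $A(h)$ controls the solution on the earlier interval $[t,t+h]$. Its two estimates correspond to local boundedness and to Caccioppoli's inequality in parabolic theory.

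\begin{Lemma}\label{lem:cacc}
For all $h\le h_0$ and $r\in\sT\cap[t,t+h]$,
\begin{align}
\sE_t|Z_r-Z_t|^2+\sE_t|\sigma_r-\sigma_t|^2&\le CA(h)^2,\label{eq:loc}\\
\sE_t|D_rX_{t+h}-\sigma_t|^2+\sE_t\int_r^{t+h}|D_r\Theta_u|^2\,\d u&\le CA(h)^2.\label{eq:cacc}
\end{align}
\end{Lemma}

\begin{proof}
Fix $s\in\sT\cap[t+h,t+2h]$, and set $\bar z=\sE_tZ_s$ and
\[
B\coloneqq\Var_t(Z_s)+\sE\Var_t(Z_s)+h\Lambda_t^2 .
\]
The average of $B$ over $s$ is at most $A(h)^2$. So it suffices to prove both estimates with $B$ in place of $A(h)^2$.

Let $r\in\sT\cap[t,s]$, and let $a$ be an $\cF_t$-measurable $n\times d$ matrix with $|a|\le C\Lambda_t$. Take the solution of Proposition \ref{prop:P}(1) with $U_r=a^j$. Then $(U-a^j,V-\bar z^j,\zeta)$ is a variation on $[r,s]$ with defect at most $C\Lambda_t$, and its first component starts from $0$. Estimate \eqref{eq:stab} with $\Pi=P_s$ gives
\begin{equation}\label{eq:submart}
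\sE_t|P_ra-\bar z|^2\le C\,\sE_t|P_sa-\bar z|^2+Ch\Lambda_t^2 .
\end{equation}

For $u\in\sT\cap[t,s]$, let $\pi_u$ be either $\sP_{(X_u,Y_u,\bar z)}$ for all $u$, or $\mu_u$ for all $u$. Set
\[
a_u\coloneqq\sigma(u,X_u,Y_u,\bar z,\pi_u),\qquad \Delta_u\coloneqq Z_u-\bar z-P_u(\sigma_u-a_u)=P_ua_u-\bar z .
\]
By (H.\ref{H1}), \eqref{eq:growth} and \eqref{eq:moment}, we have $|a_t|\le C\Lambda_t$ and $\sE_t|a_u-a_t|^2\le C(h\Lambda_t^2+\cW_2(\pi_u,\pi_t)^2)$. Hence \eqref{eq:submart} with $a=a_t$ yields
\begin{equation}\label{eq:Delta}
\sE_t|\Delta_r|^2\le C\Big(\sE_t|\Delta_s|^2+h\Lambda_t^2+\sup_{u\in\sT\cap[t,s]}\cW_2(\pi_u,\pi_t)^2\Big).
\end{equation}

For the first choice of $\pi$, the supremum is at most $ChM^2$. By Lemma \ref{lem:inv}(2) and the Lipschitz continuity of $\sigma$, the norms $\|\Delta_u\|_{L^2}$ and $\|Z_u-\bar z\|_{L^2}$ are comparable. Taking expectations in \eqref{eq:Delta} gives $\sE|Z_r-\bar z|^2\le C(\sE\Var_t(Z_s)+hM^2)$. This holds in particular for $r=t$. Therefore $\cW_2(\mu_r,\mu_t)^2\le CB$ for all $r\in\sT\cap[t,s]$.

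For the second choice of $\pi$, the supremum is thus at most $CB$. By Lemma \ref{lem:inv}(1), $|\Delta_u|$ and $|Z_u-\bar z|$ are now comparable pointwise. So \eqref{eq:Delta} gives $\sE_t|Z_r-\bar z|^2\le CB$, again including $r=t$. It follows that
\begin{equation}\label{eq:locB}
\sE_t|Z_r-Z_t|^2+\sE_t|\sigma_r-\sigma_t|^2\le CB,\qquad r\in\sT\cap[t,s],
\end{equation}
which proves \eqref{eq:loc}.

Finally, $(U,V,\zeta)=(D^j_rX-\sigma^j_t,D_r^jY-Z^j_t,D_r^jZ)$ is a variation on $[r,s]$ with defect at most $C\Lambda_t$. It satisfies $U_r=(\sigma_r-\sigma_t)^j$ and, by Proposition \ref{prop:P}(2),
\[
V_s-P_sU_s=(P_s\sigma_t-Z_t)^j=\big(Z_s-Z_t-P_s(\sigma_s-\sigma_t)\big)^j .
\]
Now \eqref{eq:cacc} follows from \eqref{eq:stab}, \eqref{eq:locB} and $h(|\sigma_t|^2+|Z_t|^2)\le CB$.
\end{proof}

We need two Gaussian inequalities. For any isonormal Gaussian process and any real $F\in\sD^{1,2}$,
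\begin{equation}\label{eq:gauss}
\sE|F-\sE F|\le\sqrt{\pi/2}\;\sE\|DF\|,\qquad \sE\Big[F^2\log\frac{F^2}{\sE F^2}\Big]\le2\,\sE\|DF\|^2 .
\end{equation}
These are the $L^1$-Poincar\'e inequality \cite{pisier} and the logarithmic Sobolev inequality \cite{gross}. We apply them conditionally, with the variables independent of the relevant Gaussian process held fixed.

\begin{Proposition}\label{prop:decay}
Let $\lambda\in(0,1/4]$ and $h\le h_0$, and set
\[
\eta(h)\coloneqq\big(\sE_t|P_{t+h}-P_{t+\lambda^2h}|^2\big)^{1/2}+\sqrt h .
\]
Then, with $C$ independent of $\lambda$,
\[
e(\lambda h)^2\le\big(C\lambda+C_{(\lambda)}\,\eta(h)\big)A(h)^2\qquad\text{a.s.}
\]
\end{Proposition}

\begin{proof}
Write $t'=t+\lambda^2h$, $u=t+h$, $A=A(h)$, $\eta=\eta(h)$ and $J=[t+\lambda h,t+2\lambda h]\subset[t',u]$. Define
\[
\Xi^X\coloneqq\int_t^u(\sigma_s-\sigma_t)\,\d W_s,\qquad \Xi^Y\coloneqq\int_t^u(Z_s-Z_t)\,\d W_s,\qquad N\coloneqq\Xi^Y-P_{t'}\Xi^X .
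\]
By Lemma \ref{lem:cacc}, the pair $\Xi=(\Xi^X,\Xi^Y)$ satisfies
\begin{equation}\label{eq:Xi}
\sE_t|\Xi|^2+\sE_t\int_t^u|D_r\Xi|^2\,\d r\le ChA^2 .
\end{equation}
Let $\cG$ be generated by $\cF_{t'}$ and $W_u-W_{t'}$. Split $N=N^0+N^1$, where $N^0=\sE[N|\cG]$.

\emph{Step 1: $N^1$ is small in $L^1$.} Given $\cF_{t'}$, the matrix $P_{t'}$ is constant. By \eqref{eq:lin} and $D_rY_u=P_uD_rX_u$, we have for a.e.\ $r\in[t',u]$ that $D_rN=(P_u\sigma_t-Z_t)+\Gamma_r$, where
\[
\Gamma_r\coloneqq(P_u-P_{t'})(D_rX_u-\sigma_t)+\int_r^u(\p f_s+P_{t'}\p b_s)(D_r\Theta_s)\,\d s .
\]
Given $\cG$, the remaining noise on $[t',u]$ is an isonormal process over the functions in $L^2(t',u;\sR^d)$ with mean zero. The derivative of $N$ with respect to it is the projection of $r\mapsto D_rN$ onto these functions. The projection removes $P_u\sigma_t-Z_t$, which does not depend on $r$. Hence the first inequality in \eqref{eq:gauss}, the Cauchy-Schwarz inequality and \eqref{eq:cacc} give
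\[
\sE_t|N^1|\le C\,\sE_t\Big[\Big(\int_{t'}^u|\Gamma_r|^2\,\d r\Big)^{1/2}\Big]\le C\eta\sqrt h\,A .
\]

\emph{Step 2: $N^1$ is small in $L^2$.} Let $F=|N^1|/(\sqrt hA)$ and $\psi(x)=x^2\log^+x$. The function $\psi$ is convex and nondecreasing on $[0,\infty)$, and $|N^1|\le C(|\Xi|+\sE[|\Xi|\,|\,\cG])$. Jensen's inequality, the second inequality in \eqref{eq:gauss} and \eqref{eq:Xi} give
\[
\sE_t\psi(F)\le\sE_t\psi\big(C|\Xi|/(\sqrt hA)\big)\le C .
\]
We have $F^2\le\exp(\lambda^{-2})F+\lambda^2\psi(F)$. With Step 1, this shows
\begin{equation}\label{eq:N1}
\sE_t|N^1|^2\le C\big(\lambda^2+\exp(\lambda^{-2})\,\eta\big)hA^2 .
\end{equation}

\emph{Step 3: the martingale integrand of $N$.} On $[t',u]$, the integrand of $N$ is
\[
H_s=Z_s-Z_t-P_{t'}(\sigma_s-\sigma_t)=H^0_s+H_s^1,
\]
where $H^i$ is the integrand of $N^i$. Given $\cF_{t'}$, the variable $N^0$ is a function of $W_u-W_{t'}$. Its chaos expansion on $[t',u]$ therefore has constant kernels $c_k$, and for a.e.\ $s$,
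\[
\sE_{t'}|N^0|^2=\sum_{k\ge0}k!\,|c_k|^2(u-t')^k,\qquad \Var_{t'}(H^0_s)=\sum_{k\ge2}k\,k!\,|c_k|^2(s-t')^{k-1}.
\]
For $s\in J$ we have $(s-t')/(u-t')\le2\lambda\le1/2$, and $k(2\lambda)^{k-1}\le4\lambda$ for $k\ge2$. Thus $\sE_t\Var_{t'}(H_s^0)\le4\lambda\,\sE_t|N^0|^2/(u-t')\le C\lambda A^2$. Moreover, $\sE_t\int_{t'}^u|H^1_s|^2\,\d s\le\sE_t|N^1|^2$. By \eqref{eq:N1},
\begin{equation}\label{eq:H}
\frac1{\lambda h}\int_J\sE_t\Var_{t'}(H_s)\,\d s\le\big(C\lambda+C_{(\lambda)}\eta\big)A^2 .
\end{equation}

\emph{Step 4: return to $Z$.} For $s\in J\cap\sT$, let $\Psi(z)=z-P_{t'}\sigma(s,X_t,Y_t,z,\mu_s)$. This map is $\cF_{t'}$-measurable, and $|z-z'|\le C|\Psi(z)-\Psi(z')|$ by Lemma \ref{lem:inv}(1). Expressing variances through two conditionally independent copies gives $\Var_{t'}(Z_s)\le C\Var_{t'}(\Psi(Z_s))$. Up to an $\cF_{t'}$-measurable term, $\Psi(Z_s)$ differs from $H_s$ by at most $C(|X_s-X_t|+|Y_s-Y_t|)$. So \eqref{eq:moment} gives
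\[
\sE_t\Var_{t'}(Z_s)\le C\,\sE_t\Var_{t'}(H_s)+C\lambda A^2 .
\]
The noise on $[t,t']$ is handled by the Clark-Ocone formula and \eqref{eq:cacc}:
\[
\frac1{\lambda h}\int_J\Var_t(\sE_{t'}Z_s)\,\d s\le\frac1{\lambda h}\int_t^{t'}\sE_t\int_r^u|D_rZ_s|^2\,\d s\,\d r\le C\lambda A^2 .
\]
Since $\Var_t(Z_s)=\sE_t\Var_{t'}(Z_s)+\Var_t(\sE_{t'}Z_s)$, the last two estimates and \eqref{eq:H} finish the proof.
\end{proof}

\subsection{Iteration and conclusion}

The scales at which $\eta$ is large depend on the outcome $\omega$, and the term $\|e(h)\|_{L^2}$ couples different outcomes. The following lemma deals with both effects.

\begin{Lemma}\label{lem:iter}
Let $K\ge1$, and let $B_k$ be events with $\sum_{k\ge0}\mathbf 1_{B_k}\le K$ a.s. Let $\Lambda,u_0,u_1,\ldots$ be nonnegative elements of $L^2$ with $\|\Lambda\|_{L^2}\le2\Lambda$, $u_0\le K\Lambda$ and
\[
u_{k+1}\le\big(\tfrac18+K\mathbf 1_{B_k}\big)\big(u_k+\|u_k\|_{L^2}\big)+K\Lambda,\qquad k\ge0 .
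\]
Then $u_k\le C_{(K)}\Lambda$ for all $k$.
\end{Lemma}

\begin{proof}
Let $m_k=\max(\|\Lambda\|_{L^2},\|u_0\|_{L^2},\ldots,\|u_k\|_{L^2})$. A product of $j$ consecutive factors $\frac18+K\mathbf 1_{B_i}$ is at most $(1+8K)^K8^{-j}$. Iterating the hypothesis therefore gives
\begin{equation}\label{eq:uk}
u_k\le K_1(m_k+\Lambda),
\end{equation}
with $K_1$ depending only on $K$. Insert this in the term of the hypothesis which contains $\mathbf 1_{B_k}$. With $K_2=K(K_1+1)$, we obtain
\[
\|u_{k+1}\|_{L^2}\le\big(\tfrac14+K_2\sP(B_k)^{1/2}\big)m_k+K_2\|\Lambda\|_{L^2}.
\]
If $K_2\sP(B_k)^{1/2}\le1/4$, then $m_{k+1}\le\max(m_k,2K_2\|\Lambda\|_{L^2})$. Since $\sum_k\sP(B_k)\le K$, there are at most $16K_2^2K$ other indices, and for those $m_{k+1}\le(1+2K_2)m_k$. Hence $\sup_km_k\le C_{(K)}\|\Lambda\|_{L^2}$, and \eqref{eq:uk} concludes the proof.
\end{proof}

To compare different values of $X_t$, we use the following construction. For fixed $t$, the process $(\Theta_s)_{s\ge t}$ is a functional of $\cF_t$ and of the increments of $W$ after $t$. On $(\Omega\times\Omega,\sP\otimes\sP)$, let $\Theta$ be defined on the first factor. Let $\Theta'$ be the same functional, evaluated at the past of the second factor and the increments of the first. We call $\Theta'$ the \emph{copy at time $t$}. Both processes solve the frozen equation on $[t,T]$ with the same Brownian motion, in the filtration $(\cF_s\otimes\cF_t)_{s\ge t}$. Their values at time $t$ are independent and identically distributed. Hence a closed relation which holds a.s.\ between these values holds between any two points of the support of their law.

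\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Item (1).} Fix $\gamma\in(0,1/2)$ and $t\in\sT$. Let $h_k=\lambda^kh_0$, $\eta_k=\eta(h_k)$ and $u_k=\lambda^{-\gamma k}e(h_k)$. Proposition \ref{prop:decay} gives
\[
u_{k+1}\le\big(C\lambda^{1/2-\gamma}+C_{(\lambda)}\sqrt{\eta_k}\big)\big(u_k+\|u_k\|_{L^2}+\sqrt{h_0}\,\Lambda_t\big).
\]
Choose $\lambda$ such that $C\lambda^{1/2-\gamma}\le1/16$, and let $B_k=\{C_{(\lambda)}\sqrt{\eta_k}>1/16\}$. The variable $\eta_k$ involves the increment of $P$ between $t+h_{k+2}$ and $t+h_k$. Applying Proposition \ref{prop:P}(3) to even and odd $k$ separately shows that $\sum_k\eta_k^2\le C$ a.s. Thus $\sum_k\mathbf 1_{B_k}\le C_{(\gamma)}$. Also, $u_0\le C\Lambda_t$ by \eqref{eq:growth} and \eqref{eq:moment}. Lemma \ref{lem:iter} now gives
\[
A(h_k)\le C_{(\gamma)}\lambda^{\gamma k}\Lambda_t,\qquad k\ge0 .
\]
By \eqref{eq:loc} and $h_0\ge(T-t)/C$, this proves \eqref{eq:cond} for $s\in\sT\cap[t,t+h_0]$. For larger $s\in\sT$, \eqref{eq:cond} follows from \eqref{eq:growth} and \eqref{eq:moment}.

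In particular, $(Z_t)_{t\in\sT}$ extends to an $L^2$-continuous process on $[0,T)$. It is adapted, since the filtration is right-continuous. Approximating $t$ and $s$ from the right by points of $\sT$ shows that $|Z_t|\le C\Lambda_t$ and \eqref{eq:cond} hold for all $0\le t\le s<T$.

\emph{Item (2).} Fix $t<s<T$ and set $\eps=((s-t)/(T-t))^\gamma$. Let $S$ be the quadratic variation, summed over components, of the continuous martingale $(\sE_rZ_s)_{r\in[t,s]}$, with $S_t=0$. By Item (1),
\[
\sE_r[S_s-S_r]=\Var_r(Z_s)\le C_{(\gamma)}\eps^2\Lambda_r^2,\qquad r\in[t,s].
\]
Both sides have continuous versions, so the inequality extends to stopping times. Garsia's lemma \cite[Chapter VI]{dm} states that if a continuous adapted increasing process with $S_t=0$ satisfies $\sE[S_s-S_\varrho|\cF_\varrho]\le\sE[F|\cF_\varrho]$ for all stopping times $\varrho\in[t,s]$, then $\|S_s\|_{L^k}\le k\|F\|_{L^k}$ for $k\ge1$. We apply it with $F=C_{(\gamma)}\eps^2\sup_r\Lambda_r^2$, after multiplying $S$ and $F$ by the indicator of an arbitrary event in $\cF_0$. Together with the Burkholder-Davis-Gundy inequality, \eqref{eq:moment} and $|\sE_tZ_s-Z_t|\le C_{(\gamma)}\eps\Lambda_t$, this gives
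\begin{equation}\label{eq:incr}
\sE_0|Z_s-Z_t|^p\le C_{(p,\gamma)}\Lambda_0^p\,\eps^p\qquad\text{for all }p\ge2 .
\end{equation}

Kolmogorov's criterion, applied to $Z/\Lambda_0$, yields a version of $Z$ whose paths are locally H\"older continuous of every order below $1/2$. Suppose $s-t\le(T-t)/2$ and $p>1/\gamma$. The same criterion, applied conditionally on $\cF_0$ after rescaling $[t,s]$ to $[0,1]$, shows that \eqref{eq:incr} holds with $\sup_{t\le r\le s}|Z_r-Z_t|$ in place of $|Z_s-Z_t|$. Smaller $p$ follow by Jensen's inequality. If $s-t>(T-t)/2$, the same bound follows from $|Z|\le C\Lambda$ and \eqref{eq:moment}. Taking expectations gives \eqref{eq:Lp}.

\emph{Item (3).} Let $\Theta'$ be the copy at time $t$, and let $\Lambda'_t=M+|X_t'|$. The difference $\Theta-\Theta'$ is a variation with defect $0$, and $Y'_s=v(s,X'_s)$. By \eqref{eq:energy}, \eqref{eq:strict} and Gronwall's inequality,
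\[
\sE_t\int_t^T|Z_s-Z'_s|^2\,\d s\le C|X_t-X_t'|^2 .
\]
Average the identity $Z_t-Z_t'=(Z_t-Z_s)+(Z_s-Z_s')+(Z'_s-Z'_t)$ over $s\in[t,t+\delta(T-t)]$, and use \eqref{eq:cond} with an exponent $\gamma'<1/2$. Almost surely, for all rational and hence all $\delta\in(0,1]$,
\[
|Z_t-Z'_t|\le C_{(\gamma')}(\Lambda_t+\Lambda_t')\,\delta^{\gamma'}+C\,\frac{\varrho}{\sqrt\delta},\qquad\text{where }\varrho\coloneqq\frac{|X_t-X_t'|}{\sqrt{T-t}} .
\]
Choose $\gamma'$ such that $\gamma'/(\gamma'+\frac12)=\gamma$. If $\varrho\le1$, let $\delta\to\varrho^{1/(\gamma'+1/2)}$. If $\varrho>1$, use $|Z_t|\le C\Lambda_t$ and $|Z_t'|\le C\Lambda'_t$. In both cases $|Z_t-Z_t'|\le C_{(\gamma)}(\Lambda_t+\Lambda'_t)\varrho^\gamma$. Hence the support of $\sP_{(X_t,Z_t)}$ is the graph of a function $w(t,\cdot)$ satisfying \eqref{eq:space}. Since $w(t,\cdot)$ has linear growth, its domain is closed, and so equals the support of $\sP_{X_t}$.
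\end{proof}

We close this section with a comment on the role of the frozen laws. The bound in Proposition \ref{prop:P}(3) comes from the trace of an $n\times n$ matrix. For this reason our constants depend on the dimension, and we do not lift \eqref{eq:fbsde} to an equation in $L^2(\Omega)$. With the laws frozen, the linearization is finite-dimensional, and the law of $Z$ enters the iteration only through $\|e(h)\|_{L^2}$. Equations with common noise, where the laws are random, are not covered.

\appendix

\section{Proofs of Corollaries \ref{cor:small}--\ref{cor:control}}\label{sec:app}

We first note that (H.\ref{H2})(1) holds as soon as any two solutions of the frozen equation on $[t,T]$ satisfy
\begin{equation}\label{eq:pair}
q(X_t-X_t',Y_t-Y'_t)\le0\qquad\text{a.s.}
\end{equation}
Indeed, applying this to the copy at time $t$ gives $q(x-x',y-y')\le0$ for any two points in the support of $\sP_{(X_t,Y_t)}$. We have $q(x,y)=|y-Gx/2|^2-|\Sigma x|^2$, where $\Sigma=(\ell\,\mathrm{Id}+G^*G/4)^{1/2}$. By Kirszbraun's theorem, there is a $1$-Lipschitz map $k:\sR^n\to\sR^m$ with $y-Gx/2=k(\Sigma x)$ on this support. Then $v(t,x)=Gx/2+k(\Sigma x)$ has the required properties.

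\begin{proof}[Proof of Corollary \ref{cor:small}]
Take $G=0$. Then (H.\ref{H2})(2) holds whenever $0<\kappa\le1-\ell(L^\sigma_z)^2$. In case (1), choose $\ell=L_v^2$. In case (2), choose $\ell$ and $\kappa$ such that, in addition, $(L^g)^2\le\ell-\kappa$. The difference $(U,V,\zeta)$ of two solutions of the frozen equation satisfies $q(U_T,V_T)\le-\kappa|U_T|^2$. It also satisfies $V_T=\Pi U_T$ for $\Pi=V_TU_T^*|U_T|^{-2}\mathbf 1_{\{U_T\neq0\}}\in\cK$. If $T\le h_*$, Lemma \ref{lem:energy}(2) gives \eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mono}]
All terms in the hypotheses are unchanged when $\vartheta$ and $\vartheta'$ are exchanged. The argument in the proof of Lemma \ref{lem:inv} therefore shows that the hypotheses also hold for deterministic points with a common measure.

Let $(\delta X,\delta Y,\delta Z)$ be the difference of two solutions of the frozen equation on $[t,T]$. Let $\cM_s\ge0$ and $\cN\ge0$ be the corresponding pointwise quantities. It\^o's formula gives
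\[
\Gamma\coloneqq\la G_0\delta X_t,\delta Y_t\ra=\sE_t\Big[\cN+\int_t^T\cM_s\,\d s\Big]\ge0 .
\]
Below, $C_1$ depends only on $L,K,T$ and the dimensions.

In case (i), Gronwall's inequality bounds $\sup_s\sE_t|\delta X_s|^2$ by a multiple of $|\delta X_t|^2+\Gamma$. The standard estimate for Lipschitz BSDEs then gives $|\delta Y_t|^2\le C_1(|\delta X_t|^2+\Gamma)$. We set $\ell=C_1$ and $\beta=C_1\max(1,K)$. In case (ii), It\^o's formula for $|\delta Y|^2$ and Gronwall's inequality give $|\delta Y_t|^2\le C_1\Gamma$. We set $\ell=0$ and $\beta=C_1$. In both cases \eqref{eq:pair} holds with $G=\beta G_0$.

For $\vartheta,\vartheta'$ as in (H.\ref{H2})(2), we have $\cM=-\la G_0\delta\sigma,\delta\zeta\ra$. So in both cases
\[
\sE\,q(\delta\sigma,\delta\zeta)=\sE\big[|\delta\zeta|^2+\beta\cM-\ell|\delta\sigma|^2\big]\ge\sE|\delta\zeta|^2 .
\]
If $\sigma$ depends on the measure only through its $(x,y)$-marginal, the two values of $\sigma$ in $\delta\sigma$ can be computed with a common measure. The pointwise hypotheses then suffice for this last step as well.
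\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pde}]
Under the conditions of Corollary \ref{cor:small}(2) or Corollary \ref{cor:mono}, set $v(t,x)=Y^{t,x}_t$ for $t<T$ and $v(T,\cdot)=g$. Inequality \eqref{eq:pair} gives the cone property of $v$. Applied to $\Theta^{t,x}$ and $\Theta^{s,x'}$ at time $s$, for all rational $x'$, it gives $Y_s^{t,x}=v(s,X^{t,x}_s)$. This proves the claim about a common $v$.

In general, $\sup_s|v(s,0)|<\infty$, because $Y_s^{0,0}=v(s,X_s^{0,0})$. As in the proof of \eqref{eq:growth}, each solution satisfies $|Z_s|\le C|\sigma(s,X_s,Y_s,0)|$. By Gronwall's inequality, the constant $M$ of $\Theta^{t,x}$ is therefore at most a fixed multiple of $1+|x|$.

The proof of Theorem \ref{thm:main}(3) applies to any two of these solutions. For $\Theta^{t,x}$ and $\Theta^{t,x'}$, it gives the H\"older continuity of $w$ in $x$. For $\Theta^{t,x}$ and $\Theta^{s,x'}$ with rational $x'$, it gives $Z^{t,x}_s=w(s,X_s^{t,x})$. The regularity in $t$ follows from
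\[
|w(s,x)-w(t,x)|\le\sE|w(s,x)-w(s,X_s^{t,x})|+\sE|Z_s^{t,x}-Z^{t,x}_t| .
\]

For the last assertion, we may take $|e|=1$. Let $h=\eps^2$, $\Delta W=W_{t+h}-W_t$ and
\[
F(y)\coloneqq v(t+h,x+\bar\sigma y)-v(t,x)-w(t,x)y,\qquad y\in\sR^d .
\]
By \eqref{eq:cond} and (H.\ref{H1}), both $X^{t,x}_{t+h}-x-\bar\sigma\Delta W$ and $Y^{t,x}_{t+h}-v(t,x)-w(t,x)\Delta W$ are $o(\eps)$ in $L^2$. As $v$ is Lipschitz in $x$, we get $\|F(\Delta W)\|_{L^2}=o(\eps)$. Let $x'=x+\eps\bar\sigma e$. By the continuity of $w$, the variable $X^{t,x'}_{t+h}-x'-\bar\sigma\Delta W$ is also $o(\eps)$ in $L^2$. Hence
\[
v(t,x')=\sE\,v(t+h,X_{t+h}^{t,x'})+o(\eps)=v(t,x)+\eps\,w(t,x)e+\sE F(\eps e+\Delta W)+o(\eps).
\]
The density of the law of $\eps e+\Delta W$ with respect to that of $\Delta W$ has $L^2$-norm $\exp(1/2)$. Thus $\sE F(\eps e+\Delta W)=o(\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:control}]
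The cost is continuous and strongly convex in $\alpha$, so there is a unique optimal control. By the maximum principle \cite[Section 4]{carmona}, it is given by $\hat\alpha_t=\hat a(t,\Theta_t,\sP_{X_t})$, where
\[
\hat a(t,x,y,z,\mu)\coloneqq\operatorname*{arg\,min}_{a\in\mathbf A}\big\{\la b_2a,y\ra+\la\sigma_2a,z\ra+c(t,x,a,\mu)\big\}
\]
and $\Theta$ solves \eqref{eq:fbsde} with $m=n$ and the following coefficients. The functions $b$ and $\sigma$ are those of \eqref{eq:control}, evaluated at $\hat a$. Let $\mathbf c(t,U,\alpha)=\sE\,c(t,U,\alpha,\sP_U)$ and $\mathbf c_T(U)=\sE\,c_T(U,\sP_U)$, with gradients taken in $L^2$. For $\vartheta=(U,V,\zeta)$ and $\alpha=\hat a(t,\vartheta,\sP_U)$,
\[
f(t,\vartheta,\sP_\vartheta)=b_1^*V+\sigma_1^*\zeta+b_3^*\sE V+\sigma_3^*\sE\zeta+\nabla_U\mathbf c(t,U,\alpha),\qquad g(U,\sP_U)=\nabla\mathbf c_T(U).
\]

By strong convexity in $a$, the function $\hat a$ is Lipschitz continuous and has the time regularity in (H.\ref{H1})(3). So (H.\ref{H1}) holds. The first-order conditions for $\hat a$ give $\la b_2^*\delta V+\sigma_2^*\delta\zeta+\delta\nabla_\alpha\mathbf c,\delta\alpha\ra\le0$. With $G_0$ the identity, we obtain
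\[
\sE\cM=\sE\big[\la\delta\nabla_U\mathbf c,\delta U\ra-\la b_2^*\delta V+\sigma_2^*\delta\zeta,\delta\alpha\ra\big]\ge\sE\big[\la\delta\nabla_U\mathbf c,\delta U\ra+\la\delta\nabla_\alpha\mathbf c,\delta\alpha\ra\big]\ge2\lambda\,\sE|\delta\alpha|^2 .
\]
Convexity of $\mathbf c_T$ gives $\sE\cN\ge0$. Since $b$ and $\sigma$ are affine in $(U,\alpha,\sE U)$, condition (i) of Corollary \ref{cor:mono} holds. The assertions now follow from Theorem \ref{thm:main}, \eqref{eq:moment} and Corollary \ref{cor:pde}, with
\[
\phi(t,x)=\hat a\big(t,x,v(t,x),w(t,x),\sP_{X_t}\big).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{bender} C.~Bender and J.~Zhang, \emph{Time discretization and Markovian iteration for coupled FBSDEs}, Ann. Appl. Probab. 18 (2008), 143--177.

\bibitem{byz} A.~Bensoussan, S.~C.~P.~Yam and Z.~Zhang, \emph{Well-posedness of mean-field type forward-backward stochastic differential equations}, Stochastic Process. Appl. 125 (2015), 3327--3354.

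\bibitem{carmona} R.~Carmona and F.~Delarue, \emph{Forward-backward stochastic differential equations and controlled McKean-Vlasov dynamics}, Ann. Probab. 43 (2015), 2647--2700.

\bibitem{cheeger} J.~Cheeger and A.~Naber, \emph{Quantitative stratification and the regularity of harmonic maps and minimal currents}, Comm. Pure Appl. Math. 66 (2013), 965--990.

\bibitem{dm} C.~Dellacherie and P.-A.~Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.

\bibitem{evans} L.~C.~Evans, \emph{Classical solutions of fully nonlinear, convex, second-order elliptic equations}, Comm. Pure Appl. Math. 35 (1982), 333--363.

\bibitem{fromm} A.~Fromm and P.~Imkeller, \emph{Existence, uniqueness and regularity of decoupling fields to multidimensional fully coupled FBSDEs}, arXiv:1310.0499, 2013.

\bibitem{geiss} S.~Geiss and J.~Ylinen, \emph{Decoupling on the Wiener space, related Besov spaces, and applications to BSDEs}, Mem. Amer. Math. Soc. 272 (2021).

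\bibitem{giaquinta} M.~Giaquinta, \emph{Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems}, Princeton University Press, 1983.

\bibitem{gross} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. 97 (1975), 1061--1083.

\bibitem{hns} Y.~Hu, D.~Nualart and X.~Song, \emph{Malliavin calculus for backward stochastic differential equations and application to numerical solutions}, Ann. Appl. Probab. 21 (2011), 2379--2423.

\bibitem{krylov} N.~V.~Krylov, \emph{Boundedly nonhomogeneous elliptic and parabolic equations}, Izv. Akad. Nauk SSSR Ser. Mat. 46 (1982), 487--523.

\bibitem{mazhang} J.~Ma and J.~Zhang, \emph{Representation theorems for backward stochastic differential equations}, Ann. Appl. Probab. 12 (2002), 1390--1418.

\bibitem{nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{pengwu} S.~Peng and Z.~Wu, \emph{Fully coupled forward-backward stochastic differential equations and applications to optimal control}, SIAM J. Control Optim. 37 (1999), 825--843.

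\bibitem{pisier} G.~Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{rstz} C.~Reisinger, W.~Stockinger, M.~O.~Tsianni and Y.~Zhang, \emph{Convergence rates of time discretization in extended mean field control}, arXiv:2509.00904, 2025.

\bibitem{rsz} C.~Reisinger, W.~Stockinger and Y.~Zhang, \emph{Path regularity of coupled McKean-Vlasov FBSDEs}, arXiv:2011.06664, 2020.

\bibitem{tang} S.~Tang, \emph{General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations}, SIAM J. Control Optim. 42 (2003), 53--75.

\bibitem{yong} J.~Yong, \emph{Finding adapted solutions of forward-backward stochastic differential equations: method of continuation}, Probab. Theory Related Fields 107 (1997), 537--572.

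\bibitem{zhang04} J.~Zhang, \emph{A numerical scheme for BSDEs}, Ann. Appl. Probab. 14 (2004), 459--488.

\bibitem{zhang05} J.~Zhang, \emph{Representation of solutions to BSDEs associated with a degenerate FSDE}, Ann. Appl. Probab. 15 (2005), 1798--1831.

\bibitem{xzhang} X.~Zhang, \emph{Convergence and sharp rates for adaptive time discretization of fully coupled forward-backward SDEs}, arXiv:2612.34219, 2026.

\bibitem{zhou} X.~Zhou, \emph{Coupling of forward-backward stochastic differential equations on the Wiener space, and application on regularity}, arXiv:2506.10213, 2025.

\end{thebibliography}

\end{document}
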